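# No encoding gives an expressive quantum neural network an Occam's razor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments on Boolean data suggest that quantum neural networks (QNNs) lack the bias towards simple functions that a general-purpose learner needs. They leave open whether a better data encoding could supply it. We prove that none can. For every encoding, on any number of qubits, all functions that a Haar-random QNN produces with probability at least $e^{-s}$ are expressed by one classical perceptron with $O(s)$ features. On $n$-bit inputs, the same holds for random circuits of finite depth, up to a factor $n$, once the depth per qubit is of order $s$. We also characterise what the QNN posterior can learn: with the best encoding, the leave-one-out sample complexity of any class equals its sign-rank, up to a factor $O(n)$. Consequently, most parity functions have doubly exponentially small prior probability. The best prior that an encoding can guarantee to all functions of Kolmogorov complexity $k$ is $\exp(-2^{k+O(\log k)})$, whereas Occam's razor gives about $2^{-k}$. The limits also hold for all centred Gaussian process priors. A layered QNN with intermediate measurements provably escapes them.

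## I. Introduction

One influential explanation of why deep neural networks (DNNs) generalise is that randomly chosen parameters tend to produce simple functions [1, 2]. The ideal form of this bias is Occam's razor: a function with a $k$-bit description has probability about $2^{-k}$. A Bayesian learner with such a prior learns every such function with $O(k)$ mistakes, without features designed for the task.

Mingard, Pointing, London, Nam and Louis [3] asked whether QNNs can be general-purpose learners too. In their model an input $x$ is encoded as a state $\rho_x$, a unitary $U$ acts on this state and one readout qubit, and Pauli $Z$ is measured on the readout. The predicted label is the sign of

$$y(x)=\operatorname{tr}(A\rho_x),\qquad A=\langle0|U^\dagger ZU|0\rangle. \tag{1}$$

We take $x\in X$, where $X$ is $\{0,1\}^n$ with or without the origin. An *encoding* is any map from $X$ to density matrices on $q\ge1$ qubits, and $N=2^q$. The *prior* of $f:X\to\{\pm1\}$ is

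$$P(f)=\Pr{}_U[f(x)y(x)>0\text{ for all }x\in X].$$

The *posterior* is the law of $U$ conditioned on fitting a training set. Unless stated otherwise, $U$ is Haar distributed. The letters $c,C$ denote positive absolute constants, which may change between occurrences.

Equation (1) makes a QNN a perceptron with $4^q$ features. Refs. [3, 4] examined several encodings and found that each was either inexpressive or poorly biased. The equivalence alone cannot turn this observation into a general limit, since $q$ is arbitrary and $2^n$ features already express every function. Existing kernel bounds [5–9] do not control $P(f)$ either (see Appendix A).

Here we show that the relevant size of the perceptron is $\log(1/P(f))$, however many qubits are used. We use this to determine the best inductive bias that any encoding can have, and to assess the two alternatives to standard QNNs proposed in [3].

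## II. Mapping QNN priors onto small perceptrons

The *sign-rank* $\operatorname{sr}(\mathcal F)$ of a set of functions is the least $d$ for which one feature map $\psi:X\to\mathbb R^d$ represents every $f\in\mathcal F$ as $\operatorname{sign}(\theta_f\cdot\psi(x))$. A partial function need only be represented where it is defined.

**Theorem 1 (Likely functions share a small perceptron).** *For every encoding and every $s\ge1$,*

$$\operatorname{sr}\{f:P(f)\ge e^{-s}\}\le Cs.$$

The set may contain exponentially many functions, and the bound depends on neither $q$ nor $n$. Nothing is assumed about margins, purity or the kernel spectrum.

Practical circuits have finite depth. A standard measure of their expressivity is the distance from a unitary $t$-design (cf. [10]),

$$\lambda_t=\big\|\mathbb E\,(U\otimes\bar U)^{\otimes t}-\mathbb E_{\rm Haar}(U\otimes\bar U)^{\otimes t}\big\|_{\rm op}.$$

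**Theorem 2 (Finite depth).** *Let $s\ge2$ be an integer, and let $U$ have any distribution with $\lambda_{4s}\le(30N)^{-4s}$. Then for every encoding,*

$$\operatorname{sr}\{f:P(f)\ge e^{-s}\}\le Cns.$$

Baer and Haah [11], improving on [12], showed that brickwork circuits of depth $L\ge2$ with independent Haar two-qubit gates have $\lambda_t\le e^{-cL}$ for all $t$. Theorem 2 therefore applies whenever $L\ge Cqs$. The proofs are in Appendices C and D.

## III. What a QNN can learn with the best encoding

A small prior does not by itself prevent learning, because a few examples can select an extremely unlikely region of parameter space. The posterior therefore needs its own theorem. Call a prediction *confident* if the posterior makes it with probability at least $2/3$. The confident predictions after training on $S$ form a partial function $f_S$.

**Theorem 3 (Posteriors share a small perceptron).** *For every encoding and every $m\ge1$,*

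$$\operatorname{sr}\{f_S:S\text{ has at most }m\text{ examples and can be fitted}\}\le Cnm.$$

This covers all training sets at once, including those chosen by a teacher who knows both the target and the encoding.

There is a converse in the leave-one-out model of learning [13]. Take inputs $x_0,\dots,x_m$, with repetitions allowed, labelled by $f$. Let $e_i$ be the probability that the posterior trained on the other $m$ examples misclassifies $x_i$, with $e_i=1$ if they cannot be fitted. Let $m(\mathcal F)$ be the least $m$ for which some encoding keeps the mean of the $e_i$ at most $1/3$, for every $f\in\mathcal F$ and every such dataset.

**Theorem 4 (Sample complexity is sign-rank).** *For every nonempty class $\mathcal F$,*

$$c\,\operatorname{sr}(\mathcal F)/n\;\le\;m(\mathcal F)\;\le\;6\operatorname{sr}(\mathcal F)+6.$$

*The upper bound is achieved by an encoding that can express every Boolean function.*

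In this model, then, some QNN learns a class from polynomially many examples exactly when a perceptron with polynomially many features can express it. Both theorems are proved in Appendix E.

## IV. Inductive bias on the Boolean dataset

### A. Parity functions

The ZZ encoding learns the full parity very well at $n=7$ [3]. There are $2^n$ parities $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$, each described by $n$ bits, and no encoding can favour many of them.

**Corollary 5.** *For every encoding:*

1. *The $j$-th most probable parity has prior at most $e^{-c\sqrt j}$. In particular, at least half of all parities have prior at most $\exp(-c2^{n/2})$.*
2. *With a brickwork circuit of depth $L$, at least half have prior at most $C\exp(-c\min\{L/q,\,2^{n/2}/n\})$.*
3. *With Haar $U$, for all but $Cn^2m^2$ parities, every training set of at most $m$ examples leaves some input misclassified with probability greater than $1/3$.*

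By presenting these inputs one after another, an adversary forces $\Omega(2^{n/2}/n)$ expected mistakes on most parities. Gaussian elimination makes at most $n$.

### B. The strongest possible simplicity bias

Take $X=\{0,1\}^n$, and let $K(f)$ be the plain Kolmogorov complexity of $f$ given $n$.

**Theorem 6.** *Let $C\le k\le n$.*

1. *The best prior that can be guaranteed to simple functions satisfies*
$$e^{-Ck2^k}\;\le\;\sup_{\rm encodings}\ \min_{K(f)\le k}P(f)\;\le\;e^{-c2^k}.$$
2. *For every encoding and every $m\le c2^k/n$, there is an $f$ with $K(f)\le k$ for which the posterior, trained on $m$ uniformly random examples, has expected error at least $2/15$ on a uniformly random input.*

An Occam learner reaches any fixed accuracy on these targets from $O(k)$ examples. Appendix F proves both results of this section.

## V. Quantum FCN kernels and layered QNNs

### A. Kernels

The first proposal in [3] uses a quantum computer to evaluate the kernel of an infinitely wide fully connected network (FCN). Used as a Gaussian process prior, this kernel has the same limits. Theorems 1, 3 and 4, and the impossibility results derived from them, hold when $y$ is any centred Gaussian process. The identity kernel on $s$ inputs shows that Theorem 1 is then optimal up to its constant.

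### B. DQNNs

The second proposal is a deep QNN (DQNN). Its first layer has several readout qubits, whose expectation values are thresholded at zero. The resulting bits enter a second QNN through amplitude encoding (DQNN-$\alpha$) or basis encoding (DQNN-$\beta$).

**Theorem 7 (A second layer escapes the limit).** *Take either DQNN with amplitude-encoded inputs $x\ne0$, $n\ge2$, $n+1$ intermediate readouts, zero biases and independent Haar unitaries. Every parity has prior at least $\exp(-Cn^3\log n)$.*

Suppose the successive labels of a sequence have posterior probabilities $p_j$. The expected number of mistakes is then $\sum_j(1-p_j)\le-\sum_j\log p_j\le-\log P(f)$. So the DQNN makes $O(n^3\log n)$ mistakes on any parity, with the inputs in any order. This is an exponential separation from the standard QNN under every encoding. The proof is in Appendix G.

## VI. Comparing QNNs with general-purpose learners

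**The trade-off lies in the circuit.** Refs. [3, 4] observed that more expressive encodings had weaker biases. By Theorem 4, a nearly optimal encoding can always be fully expressive. The unavoidable cost comes from the expressivity of $U$: for most parities, $\log(1/P)$ grows at least linearly with depth until it is exponential in $n$.

This dependence on depth is nearly tight. With basis encoding and $L\ge Cn$, a brickwork circuit computes any parity exactly, using CNOT, SWAP and identity gates. Perturbing every gate by $c/(nL)$ preserves all signs, so $P(\chi_T)\ge e^{-CnL\log(nL)}$.

**The obstacle is distinct from barren plateaus.** Barren plateaus already occur for 2-designs [10]. The Clifford group is a 2-design, yet with basis encoding it gives every parity prior at least $2^{-2n-3}$, because $U^\dagger ZU$ is a uniformly random signed non-identity Pauli operator. Our limits come from higher moments. They persist even if readout and posterior sampling are exact and free.

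**Infinite-width DNNs share the limit.** Their priors are Gaussian processes. The simplicity bias seen on small systems [1, 2] therefore cannot extend, at infinite width, to a guarantee $P(f)\ge2^{-\mathrm{poly}(n,K(f))}$ for all $f$.

**What is not covered.** The results concern priors and posteriors. They do not bound noise-free gradient descent, shallow or structured circuits, or data re-uploading. Theorem 3 is proved only for Haar and Gaussian priors. The learning bounds for parities use adversarial inputs. The uniform-distribution bound in Theorem 6 uses targets that have short descriptions but need not be efficiently computable.

## VII. Conclusions

Choosing an encoding for an expressive QNN selects which small perceptron expresses its likely functions and confident predictions. This can be very useful for a particular task, especially if the features are hard to compute classically. It cannot produce a general preference for simple functions. For that the model itself must change, and Theorem 7 shows that one layer of intermediate measurements already breaks the limit.

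## Appendix A: A brief review of the closest earlier work

Kübler et al. [5] and Huang et al. [6] relate quantum kernel regression to the kernel spectrum. Jerbi et al. [7] prove exponential lower bounds on parities for quantum kernel methods under squared loss. Such bounds allow outputs that are tiny but correctly signed, so they do not bound $P(f)$. García-Martín et al. [14] prove Gaussian process limits for Haar-random QNNs. Our setting requires arbitrary encodings, finite dimension and exponentially unlikely events.

Random projection turns a margin $\gamma$ into sign-rank $O(\gamma^{-2}\log(|\mathcal F||X|))$ [8]. Theorems 1–3 replace the margin hypothesis by one on probability alone. Kamath, Montasser and Srebro [9] use the representer theorem to bound the sample complexity of kernel methods below by an *approximate* sign-rank. Theorem 6(2) is a Bayesian QNN counterpart of that bound. They note, following [15], that strong explicit bounds for classification error by this route would require new circuit lower bounds. The leave-one-out model lets us reach *exact* sign-rank, for which explicit exponential bounds are known [16].

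Lemma C.1 is a standard use of Gordon's theorem [17], and the Gaussian case of Theorem 1 follows quickly from it. Lemma C.2 is in the spirit of the Marcus–Pisier comparison of Gaussian and unitary matrices [18]. Lemma D.1 uses Auerbach's device of maximising a volume. The counting in Theorem 6 follows [19].

## Appendix B: The distribution of QNN weights

We give Hermitian matrices the inner product $\langle B,B'\rangle=\operatorname{tr}BB'$ and the associated norm $|\cdot|$. Write $\Pi_F$ for orthogonal projection onto $F$, write $g$ for a standard Gaussian vector, and set $w=2\sqrt N A$.

We use the following facts. The first three are in [20]. The upper bound in the last is the slicing theorem [21], and the lower bound is elementary.

- **(L1)** Log-concavity is preserved by linear maps and by conditioning on convex sets. A real log-concave variable has a log-concave distribution function.
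- **(L2)** A real log-concave $\xi$ with standard deviation $\sigma$ has density at most $1/\sigma$, and $\Pr(\xi\le\mathbb E\xi)\ge1/e$.
- **(L3)** A centred log-concave density on $\mathbb R^D$ with identity covariance is at least $2^{-8D}$ on the ball of radius $1/9$.
- **(L4)** An even log-concave density $p$ on $\mathbb R^j$ with covariance between $I$ and $3I$ satisfies $c^j\le p(0)=\sup p\le C^j$.

**Lemma B.1 (Haar weights).** *The law of $w$ is even, log-concave and invariant under unitary conjugation, with covariance between $I$ and $3I$. For every 1-Lipschitz $h$ and $t\ge0$,*

$$\Pr[h(w)\ge\mathbb Eh(w)+t]\le e^{-t^2/96}. \tag{2}$$

*With $r$ readout qubits, the joint law of the observables $(A_1,\dots,A_r)$ is even and log-concave, and its covariance has condition number at most 2.*

*Proof.* The isometry $U|0\rangle^{\otimes r}$ has the law of $G(G^\dagger G)^{-1/2}$, where $G$ stacks independent $N\times N$ complex Gaussian blocks $G_a$, $a\in\{0,1\}^r$. Each $W_a=G_a^\dagger G_a$ has density proportional to $e^{-\operatorname{tr}W_a}$ on positive matrices.

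Change variables to $S=\sum_aW_a$ and $E_a=S^{-1/2}W_aS^{-1/2}$. Both the density and the Jacobian depend only on $S$. Hence $(E_a)$ is uniform on the convex set $\{E_a\succeq0,\ \sum_aE_a=I\}$. Its linear image $A_i=\sum_a(-1)^{a_i}E_a$ is therefore log-concave. The symmetries follow from Haar invariance.

With $M=2^rN$, the Haar second-moment formula gives

$$\mathbb E\langle B,A_i\rangle\langle B',A_j\rangle=\delta_{ij}\,\frac{M\operatorname{tr}BB'-\operatorname{tr}B\operatorname{tr}B'}{M^2-1}. \tag{3}$$

Both covariance claims follow from $(\operatorname{tr}B)^2\le N|B|^2$.

Finally, an $\ell$-Lipschitz function on $\mathrm U(M)$ exceeds its mean by $t$ with probability at most $e^{-Mt^2/(12\ell^2)}$ [22]. The map $U\mapsto w$ is $4\sqrt N$-Lipschitz and $M=2N$, which gives (2). ∎

A centred Gaussian process can be written as $y(x)=\langle\phi_x,g\rangle$. The vector $g$ is even and log-concave, has identity covariance, and satisfies (2). Appendices C and E therefore apply with $w=g$ and $\phi_x$ in place of $\rho_x$, and Lemma C.2 is not needed.

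**Lemma B.2 (Cones are not too unlikely).** *Take an even log-concave law on $\mathbb R^D$ whose covariance has condition number at most 3. A cone containing a ball with centre $z\ne0$ and radius $\delta|z|$, where $\delta\le1$, has probability at least $(c\delta/D)^D$.*

*Proof.* Transform the covariance to the identity, losing at most a factor $\sqrt3$ in $\delta$. Rescale the ball within the cone so that its centre has norm $1/18$, and apply (L3). ∎

## Appendix C: Proof of the mapping for Haar priors

For a finite set of vectors $V$, define

$$h_V(z)=\sup\{\langle v,z\rangle:v\in\operatorname{cone}(V),\ |v|=1\},\qquad W(V)=\mathbb Eh_V(g).$$

The function $h_V$ is convex, positively homogeneous and 1-Lipschitz. For a partial function $f$, let $V_f=\{f(x)\rho_x\}$. Call $f$ *separable* if some $b$ has $\langle v,b\rangle>0$ for all $v\in V_f$.

**Lemma C.1 (Random features).** *If every $f\in\mathcal F$ is separable and has $W(V_f)\le W$, then $\operatorname{sr}(\mathcal F)\le C(1+W^2+\log|\mathcal F|)$.*

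*Proof.* Let $G$ be a standard Gaussian map into $\mathbb R^d$, and set $\psi(x)=G\rho_x$. Gordon's theorem [17] states that, except with probability $e^{-t^2/2}$,

$$|Gv|\ge\sqrt{d-1}-W-t\quad\text{for all unit }v\in\operatorname{cone}(V_f).$$

Take $t^2=2\log(2|\mathcal F|)$ and $\sqrt{d-1}>W+t$. Some $G$ then annihilates no nonzero vector in any of the cones. Separability gives $0\notin\operatorname{conv}(V_f)$, so $0\notin\operatorname{conv}(GV_f)$. A separating hyperplane supplies $\theta_f$. ∎

**Lemma C.2 (Comparison with Gaussian weights).** $W(V)\le1+C\,\mathbb Eh_V(w)$.

*Proof.* Let $a_1\ge\dots\ge a_N$ be the eigenvalues of $A$, and let $\bar a=\mathbb Ea$. The partial sums $\sigma_j=\sum_{i\le j}\bar a_i$ are concave in $j$, with $\sigma_0=\sigma_N=0$. Let $A^\circ$ be the traceless part of $A$. Since $|a_i|\le1$, equation (3) gives

$$\sigma_{N/2}=\tfrac12\mathbb E\sum_i|a_i-a_{N/2}|\ge\tfrac14\mathbb E|A^\circ|^2=\frac{N(N^2-1)}{2(4N^2-1)}\ge\frac N{10}.$$

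Thus $\sigma_j\ge\min(j,N-j)/5$. If $\lambda\in\mathbb R^N$ sums to zero, its $j$ largest entries sum to at most $\|\lambda\|_\infty\min(j,N-j)$. So $\lambda$ is majorised by $5\|\lambda\|_\infty\bar a$.

Let $H(\lambda)$ be the average of $h_V$ over unitary conjugates of $\operatorname{diag}(\lambda)$. It is convex, symmetric and positively homogeneous. Majorisation and Jensen's inequality give

$$H(\lambda)\le5\|\lambda\|_\infty H(\bar a)\le5\|\lambda\|_\infty\,\mathbb Eh_V(A).$$

Apply this to the traceless part of $g$, which is conjugation invariant and has expected operator norm at most $C\sqrt N$. The one-dimensional trace part contributes at most 1. ∎

**Proof of Theorem 1.** If $P(f)\ge e^{-s}$, then $f$ is separable and $h_{V_f}(-w)\le0$ with probability at least $e^{-s}$. By (2) and evenness, $\mathbb Eh_{V_f}(w)\le\sqrt{96s}$. Lemma C.2 gives $W(V_f)\le C\sqrt s$. There are at most $e^s$ such functions, so Lemma C.1 finishes the proof. ∎

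## Appendix D: Proof of the mapping for finite depth

The next lemma shows that every constraint has a large margin once a low-dimensional subspace is removed. It also underlies Theorem 3.

**Lemma D.1 (Low dimension plus large margin).** *Let $\kappa\ge2$, and let $k\ge2\kappa$ be an integer. Let $z$ be a random vector with mean $b$, and $V$ a set of at most $2^n$ vectors. Suppose that*

- *(a) $|b|^2\le\kappa k$;*
- *(b) $\Pr(|\Pi_Fz|^2\le k/\kappa)\le e^{-k/\kappa}$ for every $k$-dimensional subspace $F$;*
- *(c) $0<\mathbb E|\langle v,z\rangle|\le\kappa\langle v,b\rangle$ for every $v\in V$.*

*Then $W(V)^2\le C_\kappa nk$, where $C_\kappa$ depends only on $\kappa$.*

*Proof.* Rescale each $v$ so that $\mathbb E|\langle v,z\rangle|=1$. Choose $\delta\in(0,1/2]$ with binary entropy at most $1/(8\kappa)$ nats, and set $\Lambda=\sqrt{32\kappa}/\delta$. We claim that all of $V$ lies within distance $\Lambda$ of a subspace $E$ of dimension less than $4k$.

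We may assume that $V$ spans at least $4k$ dimensions. Choose $v_1,\dots,v_{4k}\in V$ spanning a parallelepiped of maximal volume, and let $E_i$ be the span of all of them except $v_i$. By maximality, no vector of $V$ is further from $E_i$ than $v_i$ is. If the claim fails, then $\operatorname{dist}(v_i,E_i)>\Lambda$ for every $i$.

Consider any index set $J$ with $|J|\ge4k(1-\delta)\ge2k$. The diagonal entries of the inverse Gram matrix of $(v_i)_{i\in J}$ are the inverse squared distances of each vector from the span of the others. They are therefore below $\Lambda^{-2}$, so at least $k$ eigenvalues of this inverse are at most $2\Lambda^{-2}$. Hence some $k$-dimensional subspace $F_J$ satisfies, for every $z$,

$$\sum_{i\in J}\langle v_i,z\rangle^2\ge\tfrac12\Lambda^2|\Pi_{F_J}z|^2.$$

The expected fraction of indices with $|\langle v_i,z\rangle|>2/\delta$ is at most $\delta/2$. With probability at least $1/2$, the remaining indices therefore form such a set $J$, and then

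$$|\Pi_{F_J}z|^2\le32k/(\delta\Lambda)^2=k/\kappa.$$

There are at most $e^{k/(2\kappa)}$ sets $J$. By (b), $1/2\le e^{-k/(2\kappa)}\le1/e$, a contradiction. This proves the claim.

Now let $Y=\max_{v\in V}|\langle v,\Pi_{E^\perp}g\rangle|$, so that $\mathbb EY\le C\Lambda\sqrt n$. Take a unit vector $u=\sum_v\alpha_vv$ with all $\alpha_v\ge0$. Condition (c) gives $\sum_v\alpha_v\le\kappa\langle u,b\rangle\le\kappa|b|$. Therefore

$$\langle u,g\rangle\le|\Pi_Eg|+\kappa|b|Y.$$

Take the supremum over $u$, then the expectation, and use (a). ∎

**Proof of Theorem 2.** Take unit matrices $B_1,\dots,B_j$ with $j\le4s$. By the definition of $\lambda_t$, which is nondecreasing in $t$, the moment $\mathbb E\prod_i\langle B_i,w\rangle$ differs from its Haar value by at most

$$\lambda_{4s}(2\sqrt N)^j|Z|^j\le\lambda_{4s}(3N)^{4s}\le10^{-4s}. \tag{4}$$

Fix $f$ with $P(f)\ge e^{-s}$, and let $z$ be $w$ conditioned on producing $f$. We check Lemma D.1 for $V=V_f$ and $k=\kappa s$, where $\kappa$ is a large absolute integer. Condition (c) holds because $\langle v,z\rangle>0$.

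For a unit vector $u$, equations (2) and (4) give

$$\langle u,b\rangle^{2s}\le e^s\,\mathbb E\langle u,w\rangle^{2s}\le(Cs)^s.$$

This proves (a).

For (b), let $Q=|\Pi_Fw|^2$, whose Haar mean $\bar Q$ lies in $[k,3k]$. Applying (2) to $\pm\sqrt Q$ gives

$$\mathbb E_{\rm Haar}(Q-\bar Q)^{2s}\le\big(C\sqrt{ks}+Cs\big)^{2s}\le(Cks)^s.$$

In orthonormal coordinates on $F$, the absolute values of the coefficients of $(Q-\bar Q)^{2s}$ sum to at most $(4k)^{2s}$. Markov's inequality and (4) yield

$$\Pr(Q\le k/2)\le(C/\kappa)^s+(64/10^4)^s\le2e^{-5s}.$$

After conditioning, this is at most $2e^{-4s}\le e^{-k/\kappa}$, which proves (b).

Thus $W(V_f)^2\le Cns$. Apply Lemma C.1 to the at most $e^s$ such functions. ∎

## Appendix E: Proofs for the posterior

**Lemma E.1 (A few examples have a limited effect).** *Let $\nu$ be the posterior law of $w$ after at most $m$ examples that can be fitted. Its mean satisfies $|b|^2\le Cm$. For every subspace $F$ of dimension $k\ge2m$ and every $0<\eta\le c$,*

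$$\nu(|\Pi_Fw|^2\le\eta k)\le(C\eta^{1/8})^k.$$

*Proof.* Let $E$ be the span of the training states, and $p$ the prior density of $\Pi_Ew$. Fitting the data means that $\Pi_Ew$ lies in a cone $\mathcal C$. Log-concavity gives $\sqrt{p(0)p(a)}\le p(a/2)$. Since $\mathcal C$ is invariant under dilation,

$$\int_{\mathcal C}\sqrt p\le\frac{2^m}{\sqrt{p(0)}}\int_{\mathcal C}p.$$

For an event $B$, let $p_B\le p$ be the density of $\Pi_Ew$ restricted to $B$. Using $p_B\le\sqrt{\sup p_B}\sqrt p$ and (L4), we obtain

$$\nu(B)\le C^m\sqrt{\sup p_B}. \tag{5}$$

The prior probability of $\mathcal C$ has cancelled, however small it is.

For the second claim, let $F'=F\cap E^\perp$, whose dimension lies between $k/2$ and $k$. The event in question is contained in $B=\{|\Pi_{F'}w|^2\le\eta k\}$. The corresponding ball in $F'$ has volume at most $(C\eta)^{k/4}$. By (L4), the prior density on $E\oplus F'$ is at most $C^{m+k}$. Now apply (5).

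For the first claim, fix a unit vector $u$. Let $\tilde p$ be the prior marginal density on $E+\mathbb Ru$, of dimension $j\le m+1$. Integrate $\sqrt{\tilde p(a)\tilde p(a')}\le\tilde p((a+a')/2)$ over the half-space $\langle a',a\rangle\ge0$. Using $\sqrt{\tilde p}\ge\tilde p/\sqrt{\tilde p(0)}$ on the left and (2) on the right gives

$$\tfrac12\sqrt{\tilde p(a)/\tilde p(0)}\le2^je^{-|a|^2/384}.$$

Hence $\tilde p(a)\le C^me^{-c|a|^2}$. For $B=\{|\langle u,w\rangle|\ge t\}$, integrating out at most one coordinate gives $\sup p_B\le C^me^{-ct^2}$. By (5), $\nu(B)\le C^me^{-ct^2}$, so $|\langle u,b\rangle|\le C\sqrt m$. ∎

**Proof of Theorem 3.** Fix $S$ and let $z\sim\nu$. Lemma E.1 gives conditions (a) and (b) of Lemma D.1, with $k=2\kappa m$ and $\kappa$ a large absolute integer.

For $v\in V_{f_S}$, the variable $\xi=\langle v,z\rangle$ is log-concave and has $\Pr(\xi\le0)\le1/3$. By (L2),

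$$\Pr(0<\xi\le\mathbb E\xi)\ge1/e-1/3>1/30.$$

The density bound in (L2) then gives $\sigma\le30\,\mathbb E\xi$. So $\mathbb E|\xi|\le31\,\mathbb E\xi$, which is (c).

Thus $f_S$ is separable and $W(V_{f_S})^2\le Cnm$. There are at most $2^{(n+1)m}$ nonempty training sets, and Lemma C.1 applies. ∎

**Lemma E.2 (Leave-one-out error in low dimension).** *If the encoded states span $d$ dimensions and the whole dataset can be fitted, then $\sum_ie_i\le2d$.*

*Proof.* Work in this span, with prior $\mu$ and density $p$. Let $v_i=f(x_i)\rho_{x_i}$, and let $\mathcal C$ be the cone on which all $\langle v_i,w\rangle>0$. Let $b$ be the mean of $\mu$ conditioned on $\mathcal C$, and set $\beta_i=\langle v_i,b\rangle>0$.

The set $\mathcal C-\tau b$ is the dilation of $\mathcal C$ about $b$ by the factor $1+\tau$. Log-concavity gives

$$\frac{\mu(\mathcal C-\tau b)}{\mu(\mathcal C)}\le(1+\tau)^d\,\mathbb E\big[(p(w)/p(b))^\tau\,\big|\,\mathcal C\big]\le1+\tau d+o(\tau) \tag{6}$$

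as $\tau\downarrow0$, because $\mathbb E[\log p(w)\mid\mathcal C]\le\log p(b)$.

Suppose $e_i>0$. Let $p_i$ be the density of $\langle v_i,w\rangle$ given the other constraints, and set $r_i=p_i(0)/(1-e_i)$. Consider the set where the other constraints hold and $-\tau\beta_i<\langle v_i,w\rangle\le0$. It has measure $\mu(\mathcal C)(\tau\beta_ir_i+o(\tau))$. These sets are disjoint from one another and from $\mathcal C$, and all lie in $\mathcal C-\tau b$. So (6) gives $\sum_i\beta_ir_i\le d$.

By (L1), the ratio of $p_i$ to its distribution function is nonincreasing. Hence $p_i\le p_i(0)/e_i$ on $(0,\infty)$. Given $\mathcal C$, the positive variable $\langle v_i,w\rangle$ therefore has density at most $r_i/e_i$. Its mean $\beta_i$ is then at least $e_i/(2r_i)$, and summing over $i$ proves the lemma. ∎

**Proof of Theorem 4.** *Lower bound.* Take an encoding that achieves $m=m(\mathcal F)$, and fix $f\in\mathcal F$. Among sequences of $m$ examples labelled by $f$, choose $S$ with the least prior probability $P(S)$ of being fitted. This probability is positive, since otherwise any dataset extending $S$ has all $e_i=1$.

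Suppose the posterior given $S$ misclassifies some $x$ with probability greater than $1/3$. Then $P(S,x)<\frac23P(S)$. Deleting any one example from $(S,x)$ leaves a sequence with probability at least $P(S)$. So every $e_i$ exceeds $1/3$, a contradiction. Thus $f=f_S$, and Theorem 3 gives $\operatorname{sr}(\mathcal F)\le Cnm$.

*Upper bound.* Let $\psi$ realise $d=\operatorname{sr}(\mathcal F)$, scaled to have entries in $[-1,1]$. Set

$$\rho_x=\frac{I+\operatorname{diag}(\psi(x),-\psi(x))}{2d}.$$

Encode $x$ as $(1-\eta)\rho_x\oplus\eta|x\rangle\langle x|$, padding with zeros to a power of two. At $\eta=0$ the states span at most $d+1$ dimensions, and every $f\in\mathcal F$ can be fitted. For $m=6d+6$, Lemma E.2 bounds the mean error by $(2d+2)/(6d+7)<1/3$. The finitely many errors are continuous at $\eta=0$, so the bound $1/3$ persists for small $\eta>0$. The second block then expresses every function. ∎

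## Appendix F: Proofs for the Boolean dataset

**Proof of Corollary 5.** Forster [16] showed that an $a\times b$ sign matrix $R$ has sign-rank at least $\sqrt{ab}/\|R\|_{\rm op}$. Any $j$ parities on $X$ form a submatrix of a Hadamard matrix of norm $2^{n/2}$. Their sign-rank is therefore at least $\sqrt{j/2}$. Combine this with Theorems 1, 2 and 3 respectively. For part 1, note that $P(f)\le1/2$ by evenness, so the restriction $s\ge1$ costs only a constant. ∎

**Proof of Theorem 6.** Let $M=2^j$. By Warren's bound [23], at most $(4eM/d)^{2Md}$ sign matrices of size $M\times M$ have sign-rank at most $d\le M/2$. A uniformly random sign matrix agrees with a fixed one on at least 60% of its entries with probability at most $e^{-M^2/50}$. So for a small rational constant $c_0$, some matrix $R$ agrees with every sign matrix of sign-rank at most $c_0M$ on fewer than 60% of its entries.

Sign-rank is decidable by Tarski's theorem, so the lexicographically first such $R$ is computable from $j$. For $i\in\{0,1\}^j$, define $f_i(x)=R(i,x_1\dots x_j)$. Then $K(f_i)\le j+C$. Choose $j=k-O(1)$ so that $K(f_i)\le k$.

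*Upper bound in part 1.* The functions $f_i$ have sign-rank greater than $c_0M$. By Theorem 1, one of them has prior at most $e^{-c2^k}$.

*Part 2.* Fix a training set of size $m$ for each $f_i$. By Theorem 3, functions $\hat f_i$ of joint sign-rank at most $c_0M$ extend all the confident predictions. Here we perturb the representation to remove zeros, and a training set that cannot be fitted counts as error 1.

For each value of the last $n-j$ bits, $\hat f_i(x)\ne f_i(x)$ on more than 40% of the pairs $(i,x)$. On those pairs the posterior errs with probability greater than $1/3$. The mean error over $i$ and $x$ thus exceeds $2/15$. Average over the training sets and take the worst $i$.

*Lower bound in part 1.* List all functions of complexity at most $k$ as $h_1,\dots,h_J$, repeating some so that $J=2^{k+1}$. Encode

$$\rho_x=\frac1J\sum_{i=1}^J|i,h_i(x)\rangle\langle i,h_i(x)|.$$

Only the $2J$ diagonal entries of $A$ matter. The diagonal with entries $\pm1$ at $(i,\pm1)$ and zeros elsewhere produces $h_i$. So does every diagonal at distance less than $J^{-1/2}$ from it. Lemma B.2 gives $P(h_i)\ge e^{-CJ\log J}$. ∎

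## Appendix G: The prior of a DQNN

**Proof of Theorem 7.** Fix $T$ and write $k=\sum_{i\in T}x_i$. Let $B_0=I$, and for $1\le j\le n$ define the real symmetric matrix $B_j$ by

$$x^{\mathsf T}B_jx=\Big(\sum_{i\in T}x_i\Big)^2-\big(j-\tfrac12\big)\sum_{i\in T}x_i^2-\frac{|x|^2}{4n}.$$

On the state $x/|x|$, the expectation of $B_j$ has magnitude at least $1/(4n)$, and it is positive exactly when $k\ge j$.

Every tuple of observables at distance less than $1/(4n)$ from $(B_0,\dots,B_n)$ therefore outputs the bits $1^{k+1}0^{n-k}$. So does every positive multiple of such a tuple. The tuple $(B_j)$ has polynomial norm, in a space of dimension $(n+1)N^2=O(n^3)$. By Lemmas B.1 and B.2, the first layer outputs these bits on every input with probability at least $e^{-Cn^3\log n}$.

The second layer then receives one of $n+1$ unit vectors $v_k$. For DQNN-$\beta$ they are orthonormal, and we set $v_k^*=v_k$. For DQNN-$\alpha$,

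$$v_k=\frac{|0\rangle+\dots+|k\rangle}{\sqrt{k+1}},\qquad v_k^*=\sqrt{k+1}\,\big(|k\rangle-|k+1\rangle\big),$$

where $|n+1\rangle$ is read as zero. In both cases $v_k^{*\dagger}v_l=\delta_{kl}$.

The matrix $B=\sum_k(-1)^kv_k^*v_k^{*\dagger}$ has polynomial norm and expectation $(-1)^k$ on $v_k$. Every matrix at distance less than 1 from $B$ gives the same signs. Apply Lemma B.2 to the second observable compressed to the span of the $v_k$. It gives these signs with probability at least $e^{-Cn^2\log n}$. The two layers are independent, so the probabilities multiply. ∎
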